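# Learning by Refuting at the Optimal Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples an efficient agnostic learner needs, given that random labels can be efficiently refuted from $m$ examples. Kothari and Livni showed that order $m^3$ examples suffice, a loss that can exceed the whole gap between efficient and inefficient learning. We determine the optimal exponent. It is $2$ for their refuters, which work under one fixed marginal distribution. It drops to $3/2$ if the refuter works under every marginal, and to $1$ if the refuter is sound on every individual sample. All three reductions are black-box and run in polynomial time, and none of the exponents can be improved even with unlimited computation. The last two rest on a result about online prediction: *any procedure certifying that a random string of length $T$ has correlation at most $R$ with a set of sequences yields a forecaster with regret $R+O(\sqrt T)$ against that set*. No convexity or stability of the procedure is needed.

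## 1 Introduction

This paper concerns the sample complexity of *efficient agnostic learning*. Let $\mathcal C$ be a nonempty class of functions from a countable domain $\mathcal X$ to $[-1,1]$. For a distribution $P$ on $\mathcal X\times\{\pm1\}$, define
$$\operatorname{cor}_P(h):=\mathbb E_{(x,y)\sim P}[y\,h(x)],\qquad \operatorname{opt}(P):=\sup_{c\in\mathcal C}\operatorname{cor}_P(c).$$
For a sample $z$, we write $\operatorname{opt}(z)$ for this quantity under the empirical distribution. A learner has *accuracy* $\varepsilon$ if, from i.i.d. examples, it produces a hypothesis $h$ with $\operatorname{cor}_P(h)\ge\operatorname{opt}(P)-\varepsilon$. The hypothesis may be randomized and need not belong to $\mathcal C$. For Boolean functions, this means excess classification error $\varepsilon/2$.

A seemingly easier task is to recognize that the labels are pure noise. A *refuter* with $m$ examples and threshold $\delta>0$ is a randomized algorithm $F:(\mathcal X\times\{\pm1\})^m\to\{0,1\}$, where $1$ means "noise". Given a marginal $D$, we always require
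$$\Pr[F(z)=1]\ge 2/3\quad\text{when the points are i.i.d. from } D \text{ and the labels are independent uniform signs.}$$
There are three natural ways to ask that $F$ also notice structure.

- $F$ is a **test for $D$** if $\Pr_{z\sim P^m}[F(z)=1]\le1/3$ for every $P$ with marginal $D$ and $\operatorname{opt}(P)>\delta$.
- $F$ is a **distribution-free test** if it is a test for every $D$.
- $F$ is a **certifier for $D$** if $\Pr[F(z)=1]\le1/3$ for every fixed sample $z$ with $\operatorname{opt}(z)>\delta$.

The first notion is that of Kothari and Livni [23]. The third is the one used for random constraint satisfaction problems [2].

Learners give refuters, and many hardness results for improper learning rely on this [11]. In the other direction, Kothari and Livni turn a test for $D$ into a learner with accuracy $\delta+\varepsilon$ that uses
$$O(m^3/\varepsilon^2)$$
examples. This preserves polynomial learnability, but it says little about which polynomial. For instance, rank-one sign tensors on $[n]^k$ can be refuted from $\tilde O(n^{k/2})$ random entries [2, 4], and the cube of this number exceeds the size of the domain. To our knowledge, no general bound with an exponent below $3$ was known for any of the three notions.

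**Contributions.** We find the optimal exponent in all three cases. At constant confidence, the results are as follows.

| Refuter with $m$ examples | Accuracy of the learner | Examples used | Lower bound (Theorem 2) |
|---|---|---|---|
| Certifier for $D$ (Theorem 3) | $\delta+10/\sqrt m$ | $O(m)$ | $\Omega(m)$ |
| Distribution-free test (Theorem 4) | $2\delta+1/\sqrt m$ | $O(m^{3/2})$ | $\Omega(m^{3/2})$ |
| Test for $D$ (Theorem 5) | $\delta+1/\sqrt m$ | $O(m^2)$ | $\Omega(\delta^2m^2)$ |

The main tool is an equivalence between refutation and regret minimization (Section 2). As a further consequence, if NP is easy on average in the errorless sense, then polynomial-time agnostic learning under samplable marginals attains the VC sample bound (Corollary 1).

**Related Work.** Vadhan [25] proved an equivalence between learning and refutation in the realizable case, independently of [23]. Both proofs combine Yao's hybrid argument [27] with boosting. For refuters that come from a convex relaxation, one can instead learn by optimizing over the relaxation [4].

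Cover [9] characterized the guarantees achievable in binary sequence prediction, and the minimax regret against a set of sequences is its Rademacher complexity [6]. This regret can be attained by simulating future labels, given an exact optimization oracle [7]. Relaxations can replace the oracle at the price of their larger complexity [24]. These methods use a potential that changes by a bounded amount when one label is flipped, which a general refuter does not provide. Work on weaker oracles [3, 12] still assumes exact answers about the class.

Our forecaster treats a comparator sequence as one vector and controls regret through a wealth guarantee, as Cover does and as Jacobsen and Orabona [20] do for unconstrained predictions. Its clipping step is a variant of the constraint reduction of Cutkosky and Orabona [10]. Etesami, Mahloujifar and Mahmoody [15] steer a *random* string into a given set using estimated conditional probabilities. In our case the string is adversarial. Other borrowed techniques are credited where they are used.

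**Notations.** We write $\sigma$ for a string of independent uniform signs, $\xi_{<t}$ for $(\xi_1,\dots,\xi_{t-1})$, and $\operatorname{clip}$ for the projection onto $[-1,1]$. We set $\operatorname{sign}(0)=1$. A reduction is *efficient* if training and evaluating the hypothesis take polynomially many arithmetic operations and calls to $F$. A randomized hypothesis is identified with its mean when computing correlations.

## 2 A refutation-to-regret reduction

Fix a nonempty set of comparator sequences $\mathcal U\subseteq[-1,1]^T$, and let $\operatorname{val}(y):=\sup_{u\in\mathcal U}\langle u,y\rangle$. In round $t$ the forecaster chooses $w_t\in[-1,1]$ and then sees $y_t\in\{\pm1\}$. Its regret is
$$\operatorname{Reg}_T:=\sup_{u\in\mathcal U}\sum_{t=1}^T y_t(u_t-w_t).$$

A refuter may be uninformative on structured strings, and those are the strings on which the forecaster must do well. We therefore show it an edited string $\xi$, built so that the refuter still tends to accept it. The next lemma identifies edits that can only increase the regret.

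**Lemma 1.** *Let $b\in\mathbb R$, $w=\operatorname{clip}(b)$ and $y\in\{\pm1\}$. Set $\xi=y$ if $|b|\le1$, and $\xi=-w$ otherwise. Then $\xi b\le\xi w$, and $y(u-w)\le\xi(u-w)$ for all $u\in[-1,1]$.*

*Proof.* Both claims are equalities if $|b|\le1$. Otherwise $w=\operatorname{sign}(b)$, so $\xi b=-|b|\le-1=\xi w$ and $\xi(u-w)=|u-w|$. ∎

> **Algorithm 1: Refutation-to-Regret Reduction**
>
> **Input:** randomized $F:\{\pm1\}^T\to\{0,1\}$, gap $\gamma\in(0,1]$, failure probability $\beta$.
>
> **Initialize:** $K_0=\gamma/2$, $\ \eta=\min\{1/2,\sqrt{\ln(2/\gamma)/T}\}$, $\ J=\lceil2T^2\gamma^{-2}\ln(2T/\beta)\rceil$.
>
> **For** $t=1,\dots,T$:
> 1. Let $\hat a_t$ be the average of $J$ independent copies of $\frac12\big(F(\xi_{<t},-1,\sigma)-F(\xi_{<t},+1,\sigma)\big)$.
> 2. Set $b_t=\hat a_t/(\eta K_{t-1})$, predict $w_t=\operatorname{clip}(b_t)$, and observe $y_t$.
> 3. Record $\xi_t=y_t$ if $|b_t|\le1$, and $\xi_t=-w_t$ otherwise.
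> 4. Set $K_t=K_{t-1}(1-\eta\,\xi_tw_t)$.

**Theorem 1.** *Let $f(y):=\Pr[F(y)=1]$. Suppose that, for some $q\ge0$, we have $\mathbb E f(\sigma)\ge q+\gamma$, and $f(y)\le q$ whenever $\operatorname{val}(y)>R$. Then against any adversary, with probability at least $1-\beta$, Algorithm 1 guarantees*
$$\operatorname{Reg}_T\le R+2\sqrt{T\ln(2/\gamma)}.$$

*Proof.* Let $Z_t:=\mathbb E_\sigma f(\xi_1,\dots,\xi_t,\sigma)$, and let $a_t$ be the conditional mean of $\hat a_t$ given the past. Then $Z_t=Z_{t-1}-\xi_ta_t$. By Hoeffding's inequality, with probability at least $1-\beta$ we have $|\hat a_t-a_t|\le\gamma/(2T)$ for all $t$. Assume this event.

The first claim of Lemma 1 gives $K_t\le K_{t-1}-\xi_t\hat a_t$. Hence $Z_t-K_t$ decreases by at most $\gamma/(2T)$ per round, and
$$f(\xi)-K_T\ \ge\ Z_0-K_0-\gamma/2\ \ge\ q.$$
This has two consequences. First, $K_T>0$, so $f(\xi)>q$ and therefore $\operatorname{val}(\xi)\le R$. Second, $K_T\le1$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we get
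$$-\sum_t\xi_tw_t\le\frac{\ln(2/\gamma)}{\eta}+\eta T.$$
If $\eta<1/2$, the right side equals $2\sqrt{T\ln(2/\gamma)}$. If $\eta=1/2$, then $T\le4\ln(2/\gamma)$, and the left side is at most $T\le2\sqrt{T\ln(2/\gamma)}$. Finally, the second claim of Lemma 1 gives $\operatorname{Reg}_T\le\operatorname{val}(\xi)-\sum_t\xi_tw_t$. ∎

The converse is standard. Suppose a forecaster has regret at most $R$ with probability $2/3$ on each string. Run it on $y$ and output $1$ if $\sum_ty_tw_t\le2\sqrt T$. On uniform signs this sum has mean zero and variance at most $T$. So the hypotheses of Theorem 1 hold with $q=\gamma=1/3$ and threshold $R+2\sqrt T$. Thus the regret achievable in polynomial time and the correlation refutable in polynomial time agree up to an additive $O(\sqrt T)$.

## 3 Lower bounds for learning by refuting

Before turning to the batch setting, we identify the best exponents one can hope for. Detecting structure can take fewer examples than learning it [22], and known distribution testers quantify this for a single class. The proof is in Appendix A.

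**Theorem 2.** *Let $\delta\in(0,1)$ and $d\ge\delta^{-4}$, and let $\mathcal C$ consist of all Boolean functions on $[d]$. At threshold $\delta$, this class has polynomial-time refuters of the following kinds:*

1. *a certifier for every marginal, with $m_1=\Theta(d/\delta^2)$ examples;*
2. *a distribution-free test, with $m_2=\Theta(d^{2/3}/\delta^{4/3})$ examples;*
3. *a test for the uniform marginal, with $m_3=\Theta(\sqrt d/\delta^2)$ examples.*

*Any learner that attains accuracy $\varepsilon\le1/8$ with probability $2/3$ under the uniform marginal needs at least $d/(864\varepsilon^2)$ examples.*

For $\varepsilon=O(\delta)$, the learner therefore needs $\Omega(m_1)$, $\Omega(m_2^{3/2})$ and $\Omega(\delta^2m_3^2)$ examples. These bounds hold regardless of running time, and regardless of how the learner uses the refuter.

**Remark 1.** For a Boolean class and $\delta\le1/2$, a test must distinguish noise from labels with conditional mean $2\delta c(x)$, where $c\in\mathcal C$. Pinsker's inequality then forces $m\ge1/(18\delta^2)$. So the additive $1/\sqrt m$ in our guarantees for tests is at most $5\delta$.

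## 4 Agnostic learning via certificates

Once the unlabeled points are fixed, the class becomes a set of comparator sequences and Theorem 1 applies. This gives a learner with no boosting step.

**Theorem 3.** *There is an efficient reduction with the following property. Given a certifier for $D$ with $m$ examples and threshold $\delta$, it draws $2m\lceil41\ln(3/\beta)\rceil$ examples from any $P$ with marginal $D$. With probability at least $1-\beta$, it attains accuracy $\delta+10/\sqrt m$.*

To predict at a point, the learner inserts it at a random position among the shuffled training points and runs Algorithm 1 up to that position. No additional unlabeled data is used. The proof, in Appendix B.1, must also handle the fact that the certifier may fail on a constant fraction of unlabeled samples.

**Remark 2.** At constant accuracy, Theorem 3 characterizes efficient distribution-free sample complexity, up to constant factors in the sample size and accuracy. Indeed, take a distribution-free learner with $n$ examples, accuracy $\varepsilon$ and success probability $5/6$. Given a sample $z$ of size $N\ge n/\varepsilon+6/\varepsilon^2$, train on $n$ independent draws from $z$. Evaluate the hypothesis once at each point of $z$, and output $1$ if the observed correlation is at most $2\varepsilon$. With random labels, the training points contribute at most $\varepsilon$, and the rest exceed $\varepsilon$ with probability at most $1/6$. If $\operatorname{opt}(z)>4\varepsilon$, the observed correlation exceeds $2\varepsilon$ with probability at least $2/3$. This is a certifier with threshold $4\varepsilon$.

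For the next consequence, recall that $\mathrm{DistNP}\subseteq\mathrm{AvgP}$ provides, for every NP language and polynomial-time samplable ensemble, a polynomial-time algorithm that never errs and abstains with probability at most $1/6$.

**Corollary 1.** *Assume $\mathrm{DistNP}\subseteq\mathrm{AvgP}$. Let $\mathcal C_n$ be Boolean classes on $\{0,1\}^n$, indexed by strings of polynomial length and evaluable in polynomial time. Suppose their VC dimension is at most $d=d(n)\ge1$, a polynomially bounded, efficiently computable function. Under any polynomial-time samplable marginals $D_n$, they can be learned to accuracy $\varepsilon$ with probability $1-\beta$ in polynomial time from $O(d\,\varepsilon^{-2}\log(2/\beta))$ examples.*

*Proof.* Let $k=\lceil2/\varepsilon\rceil$. The language $\{(1^n,1^k,z):\operatorname{opt}(z)>1/k\}$ is in NP. For $m$ randomly labeled points, the standard VC bound gives $\mathbb E\max\{\operatorname{opt}(z),0\}=O(\sqrt{d/m})$. So for a suitable $m=O(dk^2)$ we have $\operatorname{opt}(z)\le1/k$ with probability at least $5/6$, and also $10/\sqrt m\le\varepsilon/2$. Outputting $1$ when the errorless algorithm answers "no" gives a certifier with threshold $1/k$. Apply Theorem 3. ∎

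Hirahara and Nanashima [18] obtain polynomial sample complexity under the same assumption, for a broader family of marginals. Corollary 1 shows that, for samplable marginals, even a superconstant computational penalty over the VC bound would imply average-case hardness of NP.

### 4.1 Hiding Collisions among Decoys

We would like to turn a distribution-free test into a certifier by running it on $m$ independent draws from a given sample of size $N$. The obstacle is that a point drawn twice carries the same label twice, so even a randomly labeled sample does not look like noise. Taking $N\gg m^2$ avoids collisions, as in the lower bound for testable learning of [17].

Instead, we allow the roughly $m^2/N$ collisions and hide them. We secretly choose about $m$ decoy points and add extra copies of them with fresh random labels. The number of agreeing pairs among the decoys fluctuates by about $\sqrt m$, which masks the true collisions once $N\gg m^{3/2}$. This masking effect underlies the lower bounds for closeness testing [5, 8, 13]. Here it is a step of the algorithm.

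**Proposition 1.** *A distribution-free test with $m$ examples and threshold $\delta$ can be efficiently converted into a single algorithm that is a certifier for every marginal, with $N=O(m^{3/2})$ examples and threshold $2\delta$. Moreover, $N\ge100m$.*

The proof is in Appendix B.2. Combining it with Theorem 3 gives the second exponent.

**Theorem 4.** *There is an efficient reduction that, given a distribution-free test with $m$ examples and threshold $\delta$, draws $O(m^{3/2}\log(2/\beta))$ examples from any $P$ and attains accuracy $2\delta+1/\sqrt m$ with probability at least $1-\beta$.*

## 5 Learning from a Test for a Single Marginal

Decoys change the marginal, so they cannot be used with a test for one fixed $D$. Here we keep the boosting scheme of [23] and improve the weak learner.

The usual hybrid argument gives correlation of order $1/m$, which guarantees a decrease of only order $1/m^2$ in a smooth potential. Applying the hybrid argument to a *concave function* of the acceptance probability also controls the second moment of the weak hypothesis. The decrease then becomes of order $1/m$. A similar benefit arises when unpredictability is measured by relative entropy [26].

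**Lemma 2.** *Let $G:(\mathcal X\times\{\pm1\})^M\to\{0,1\}$ be randomized, and let $Q$ be a distribution on examples. Let $p_Q$ be the probability that $G=1$ on $Q^M$, and let $p_0$ be this probability when the labels are replaced by uniform signs. From $M$ examples of $Q$, one can construct a function $g:\mathcal X\to[-1,1]$, evaluable with $O(M)$ calls to $G$, such that*
$$\mathbb E_g\,\mathbb E_{(x,y)\sim Q}\big[2y\,g(x)-g(x)^2\big]\ \ge\ \frac{p_Q-2p_0-0.01}{M}.$$

*Proof.* Draw $(x_j,y_j)_{j\le M}$ from $Q^M$. Let $Z_i$ be the conditional probability that $G=1$ on the points $x_1,\dots,x_M$ with labels $(y_1,\dots,y_i,\sigma)$. Then $Z_i=Z_{i-1}+y_ia_i$, where $a_i$ and $Z_{i-1}$ depend only on the points and on $y_{<i}$.

Set $\psi(v)=2v-v^2$ and $g_i=(1-Z_{i-1})a_i$. Then
$$\psi(Z_i)-\psi(Z_{i-1})=2y_ig_i-a_i^2\le2y_ig_i-g_i^2.$$
Since $v\le\psi(v)\le2v$ on $[0,1]$, summing gives $\sum_i\mathbb E[2y_ig_i-g_i^2]\ge p_Q-2p_0$.

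Choose $i$ uniformly, and let $\bar g(x)$ be $g_i$ with $x_i$ replaced by $x$. Because $g_i$ does not depend on $y_i$, a fresh example $(x,y)$ satisfies $\mathbb E[2y\bar g(x)-\bar g(x)^2]\ge(p_Q-2p_0)/M$.

It remains to estimate $\bar g$. With the points suppressed from the notation,
$$\tfrac12\big(1-G(y_{<i},\sigma)\big)\big(G(y_{<i},+1,\sigma')-G(y_{<i},-1,\sigma')\big)$$
is an unbiased estimate of $\bar g(x)$ with values in $[-1/2,1/2]$. Here $\sigma$, $\sigma'$ and the coins of the three calls are independent. Let $g(x)$ be the average of $25M$ independent such estimates, with their randomness fixed in advance. This preserves the mean and adds at most $1/(100M)$ to the second moment. ∎

**Theorem 5.** *There is an efficient reduction with the following property. Given a test for $D$ with $m$ examples and threshold $\delta$, and any $\varepsilon\in(0,1]$, it draws $O\big((m^2+\varepsilon^{-4})\log(2/\beta)\big)$ examples from any $P$ with marginal $D$. With probability at least $1-\beta$, it attains accuracy $\delta+\varepsilon$.*

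The proof is in Appendix C. At $\varepsilon=1/\sqrt m$ the bound is $O(m^2)$, whereas $m^3/\varepsilon^2=m^4$. By Theorem 2, the quadratic dependence is optimal for every sufficiently small fixed $\delta$.

## 6 Conclusion

The sample cost of converting a refuter into an agnostic learner has exponent $1$, $3/2$ or $2$, according to the refuter's soundness guarantee. In online prediction against a fixed set of sequences, the conversion costs only an additive $O(\sqrt T)$.

Several questions remain. For tests under a single marginal, our upper and lower bounds differ by a factor $\delta^2$ when $\delta$ tends to zero. We have not optimized the polynomial running times. Finally, our reductions alter labels, so they do not apply to refuters that only rule out perfect fits. We do not know whether a linear reduction exists in the realizable setting of [25].

## A Proofs for Section 3 (Lower bounds for learning by refuting)

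We use two known polynomial-time testers for distributions on $k$ elements. Each distinguishes equality from $\ell_1$-distance greater than $\delta$, with error probability at most $1/3$. Comparing an unknown distribution with a known one takes $O(\sqrt k/\delta^2)$ samples [13]. Comparing two unknown distributions takes $O(\max\{k^{2/3}\delta^{-4/3},\sqrt k\,\delta^{-2}\})$ samples [8].

*Proof of Theorem 2.* For this class, $\operatorname{opt}(P)=\sum_x|P(x,1)-P(x,-1)|$.

1. Compute $\operatorname{opt}(z)$ exactly, and output $1$ if it is at most $\delta$. If $x$ occurs $n_x$ times among $m$ randomly labeled points, then $\mathbb E\operatorname{opt}(z)\le\frac1m\sum_x\sqrt{n_x}\le\sqrt{d/m}$. By Markov's inequality, $m\ge9d/\delta^2$ suffices.
2. Let $P'$ be $P$ with the label negated. Fresh examples from $P$ simulate examples from $P'$, and $\|P-P'\|_1=2\operatorname{opt}(P)$. Apply the second tester. The first term of its bound dominates because $d\ge\delta^{-4}$.
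3. If the marginal is uniform, $\operatorname{opt}(P)$ is the $\ell_1$-distance from $P$ to the uniform distribution on $[d]\times\{\pm1\}$. Apply the first tester.

For the lower bound we use Assouad's argument. Put $\alpha=4\varepsilon\le1/2$, draw $s\in\{\pm1\}^d$ uniformly, and let $\mathbb E[y\mid x]=\alpha s_x$. Then $\operatorname{opt}(P)=\alpha$, and
$$\operatorname{cor}_P(h)=\frac\alpha d\sum_xs_xh(x)\ge-\alpha.$$
A successful learner therefore has $\mathbb E\operatorname{cor}_P(h)\ge\frac23\cdot\frac{3\alpha}4-\frac\alpha3=\frac\alpha6$.

Flipping one sign $s_x$ changes the law of $n$ examples by a KL divergence of $\frac nd\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le3n\alpha^2/d$. Pinsker's inequality gives $\mathbb E[s_xh(x)]\le\sqrt{3n\alpha^2/(2d)}$. Hence $1/6\le\sqrt{3n\alpha^2/(2d)}$, that is, $n\ge d/(864\varepsilon^2)$. ∎

## B Proofs for Section 4 (Agnostic learning via certificates)

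### B.1 Proof of Theorem 3

Let $k=\lceil41\ln(3/\beta)\rceil$ and $n=km$. Draw examples $z_i=(x_i,y_i)$ for $i\le2n$.

**Extending the certifier.** For $s\ge m$ and $\mathbf x\in\mathcal X^s$, let $F_{\mathbf x}(y)$ run $F$ on the labeled points at a uniformly random ordered $m$-tuple of distinct indices. Take $\mathcal U=\{(c(x_1),\dots,c(x_s)):c\in\mathcal C\}$ and $R=s(\delta+3/\sqrt m)$.

If $\operatorname{val}(y)>R$, some $c$ has empirical correlation greater than $\delta+3/\sqrt m$. Its correlation on the random tuple has variance at most $1/m$, so it exceeds $\delta$ with probability at least $8/9$. Thus $\Pr[F_{\mathbf x}(y)=1]\le1/9+1/3=4/9$.

Call $\mathbf x$ *good* if $\Pr[F_{\mathbf x}(\sigma)=1]\ge5/9$. This does not depend on the order of the points. For good $\mathbf x$, Theorem 1 applies with $q=4/9$ and $\gamma=1/9$.

**All long prefixes are good.** Let $U_s:=\Pr[F_{(x_1,\dots,x_s)}(\sigma)=1]$, with the points held fixed. This is a U-statistic of order $m$, with kernel in $[0,1]$ and mean $\mu\ge2/3$. Let $\mathcal G_s$ be generated by the multiset $\{z_1,\dots,z_s\}$ and by $z_{s+1},\dots,z_{2n}$. Then $\mathcal G_s\subseteq\mathcal G_{s-1}$ and $\mathbb E[U_{s-1}\mid\mathcal G_s]=U_s$.

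Hoeffding's bound for U-statistics [19, Section 5] gives $\mathbb E e^{\lambda(\mu-U_n)}\le e^{\lambda^2/(8k)}$ for $\lambda>0$. Doob's inequality, applied in reverse time, yields
$$\Pr\Big[\min_{n\le s\le2n}U_s<5/9\Big]\le e^{-2k/81}\le\beta/3.\tag{1}$$

**A leave-one-out guarantee.** Given $s-1$ labeled examples $S$ and a query $x$, arrange all $s$ points in a uniformly random order $\mathbf x$. Run Algorithm 1 on $F_{\mathbf x}$ with gap $1/9$ and failure probability $1/s$. Supply labels until the query is reached, and return the prediction there. Let $h_S(x)$ be the mean of this prediction. It is symmetric in $S$.

Fix $z_1,\dots,z_s$ whose points are good. The prediction at $x_i$ from the other $s-1$ examples has the same law as the prediction at $x_i$ in one full run in random order. Since regret never exceeds $2s$, Theorem 1 gives, for every $c\in\mathcal C$,
$$\frac1s\sum_{i=1}^sy_i\big(c(x_i)-h_{\{z_j:\,j\le s,\ j\ne i\}}(x_i)\big)\le\delta+\frac3{\sqrt m}+2\sqrt{\frac{\ln18}s}+\frac2s\le\delta+\frac9{\sqrt m}.\tag{2}$$

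**From leave-one-out to high probability.** We use the two-martingale argument of [1], adapted to agnostic learning in [14]. Let $h_s:=h_{\{z_1,\dots,z_{s-1}\}}$. The learner outputs the uniform mixture $h$ of $h_{n+1},\dots,h_{2n}$.

Fix $c$ with $\operatorname{cor}_P(c)\ge\operatorname{opt}(P)-0.1/\sqrt m$, and let
$$\Delta_s:=y_s\big(c(x_s)-h_s(x_s)\big)\in[-2,2].$$
The variable $\Delta_s$ is $\mathcal G_{s-1}$-measurable, and $\mathbb E[\Delta_s\mid\mathcal G_s]$ is the left side of (2). In forward time,
$$\mathbb E[\Delta_s\mid z_1,\dots,z_{s-1}]=\operatorname{cor}_P(c)-\operatorname{cor}_P(h_s).$$
Apply the Azuma–Hoeffding inequality once in each direction, each with failure probability $\beta/3$. Together with (1) and (2), this shows that with probability at least $1-\beta$,
$$\operatorname{cor}_P(c)-\operatorname{cor}_P(h)\le\delta+\frac9{\sqrt m}+2\sqrt{\frac{8\ln(3/\beta)}n}\le\delta+\frac{9.9}{\sqrt m}.$$
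The choice of $c$ completes the proof. ∎

### B.2 Proof of Proposition 1

A majority vote over a constant number of disjoint blocks gives a distribution-free test $F'$ with both error probabilities at most $1/9$. It uses $m'$ examples, where $m\le m'=O(m)$. Set
$$M=\max\{2m',36\},\qquad N=\lceil63M^{3/2}\rceil,\qquad\lambda=M/N\le1.$$
In particular, $N\ge100m$. On input $z=(x_i,y_i)_{i\le N}$, the certifier does the following.

1. Put each index into a decoy set $I$ independently with probability $\lambda/2$.
2. For each $i\le N$, create $\operatorname{Poisson}(\lambda)$ copies of $(x_i,y_i)$.
3. For each $i\in I$, create $\operatorname{Poisson}(1)$ further copies of $x_i$, each with a fresh uniform label.
4. Shuffle all the copies. If there are fewer than $m'$, output $0$. Otherwise run $F'$ on the first $m'$.

All the Poisson variables are independent.

**Structured samples.** Given $I$ and the number of copies, the shuffled list is i.i.d. from a distribution $P_I$ with
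$$\operatorname{opt}(P_I)=\frac M{M+|I|}\operatorname{opt}(z).$$
Since $|I|$ has mean $M/2$ and variance at most $M/2$, we have $\Pr[|I|>M]\le2/M\le1/18$. So if $\operatorname{opt}(z)>2\delta$, the output is $1$ with probability at most $1/18+1/9<1/3$.

**Random labels.** Fix any points $x_1,\dots,x_N$, and let the $y_i$ be independent uniform signs. Consider an *ideal* experiment in which every copy in step 2 also receives a fresh label. Given $I$ and its length, the ideal list is i.i.d. with independent uniform labels. By Chebyshev's inequality, it is too short with probability at most $4/M\le1/9$. As $F'$ is distribution-free, the ideal experiment outputs $1$ with probability at least $7/9$. It therefore suffices to show that the real and ideal lists are within total variation distance $1/9$.

For each index, record its number $k$ of copies and their labels $v\in\{\pm1\}^k$ in random order. We do not record whether the index is a decoy. In both experiments these records are i.i.d. across indices, and the list is obtained from them by the same shuffle. Also in both, $k$ has probability $A_k+B_k$, where
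$$A_k=\Big(1-\frac\lambda2\Big)\frac{e^{-\lambda}\lambda^k}{k!},\qquad B_k=\frac\lambda2\cdot\frac{e^{-1-\lambda}(1+\lambda)^k}{k!}$$
are the contributions of ordinary and decoy indices.

In the ideal experiment $v$ is uniform given $k$. In the real one, its density with respect to the uniform distribution is $\Lambda_1$ for an ordinary index and $\Lambda_\rho$ for a decoy. Here $\rho=\lambda/(1+\lambda)$ and
$$\Lambda_r(v):=\frac12\prod_{j\le k}(1+rv_j)+\frac12\prod_{j\le k}(1-rv_j)=\sum_{S\subseteq[k],\ |S|\text{ even}}r^{|S|}\prod_{j\in S}v_j.$$
By Parseval's identity, $\|\Lambda_r-1\|_2^2$ vanishes for $k\le1$ and is at most $2^kr^4$ otherwise. The $\chi^2$-divergence of one real record from an ideal one thus satisfies
$$\chi^2=\sum_{k\ge2}\frac{\|A_k(\Lambda_1-1)+B_k(\Lambda_\rho-1)\|_2^2}{A_k+B_k}\le2\sum_{k\ge2}2^k\Big(\frac{A_k^2}{B_k}+B_k\lambda^4\Big).$$
For $k\ge2$ we have $A_k^2/B_k\le2e\lambda^{2k-1}/k!\le2e\lambda^3/k!$. Moreover, $\sum_k2^kB_k=\frac\lambda2e^{1+\lambda}$. Hence
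$$\chi^2\le(4e^3+e^2)\lambda^3\le88\lambda^3.$$
The KL divergence is at most $\chi^2$ and adds over the $N$ indices. By Pinsker's inequality, the total variation distance is at most
$$\sqrt{44N\lambda^3}=\frac{\sqrt{44}\,M^{3/2}}{N}<\frac19.$$
This holds for every choice of points, and hence for every marginal. ∎

## C Proofs for Section 5 (Learning from a Test for a Single Marginal)

*Proof of Theorem 5.* We use boosting by relabeling, due to Kalai and Kanade [21] and Feldman [16].

**The potential.** Let $\omega(v):=\min\{1,\max\{0,1-v\}\}$ and $\phi(v):=\int_v^\infty\omega(r)\,dr$. For $H:\mathcal X\to\mathbb R$, put $L(H):=\mathbb E_P\,\phi(yH(x))$. Then $L\ge0$ and $L(0)=1/2$.

Define $Q_H$ as follows. Draw $(x,y)\sim P$, keep the label with probability $\omega(yH(x))$, and otherwise replace it by a uniform sign. The marginal of $Q_H$ is $D$. Since $\omega$ is $1$-Lipschitz, every bounded $g$ satisfies
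$$L(H)-L(H+g)\ge\tfrac12\,\mathbb E_{Q_H}\big[2y\,g(x)-g(x)^2\big].\tag{3}$$

**Detecting a bad hypothesis.** Let $h=\operatorname{sign}(H)$. Whenever $\omega(yH(x))<1$ we have $h(x)=y$, and so $y(c(x)-h(x))\le0$ for every $c\in\mathcal C$. Relabeling therefore shrinks only nonpositive terms, which gives
$$\operatorname{opt}(P)-\operatorname{cor}_P(h)\le\operatorname{opt}(Q_H)-\operatorname{cor}_{Q_H}(h).$$
Call $H$ *bad* if the left side exceeds $\delta+\varepsilon/2$. In that case $\operatorname{opt}(Q_H)>\delta$ or $\operatorname{cor}_{Q_H}(h)<-\varepsilon/2$.

Amplify the given test by majority vote so that both of its error probabilities are at most $1/200$. On $M$ examples, let $G_H$ output $1$ if the amplified test reports structure, or if the empirical correlation of $h$ is below $-\varepsilon/4$. Choose $M=O(m+\varepsilon^{-2})$ large enough to run the amplified test, and at least $3200/\varepsilon^2$. By Chebyshev's inequality, the empirical correlation deviates from its mean by $\varepsilon/4$ or more with probability at most $1/200$. In the notation of Lemma 2, we thus have $p_0\le0.01$ always, and $p_{Q_H}\ge0.99$ when $H$ is bad.

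**Boosting.** Start from $H_0=0$. For $j=0,\dots,4M-1$, apply Lemma 2 to $G_{H_j}$ and $Q_{H_j}$ with fresh examples, obtaining $g_j$, and set $H_{j+1}=H_j+g_j$. By (3),
$$\frac12\ \ge\ \mathbb E\big[L(H_0)-L(H_{4M})\big]\ \ge\ \frac1{2M}\sum_{j<4M}\big(0.99\Pr[H_j\text{ is bad}]-0.03\big).$$
A uniformly random iterate among $H_0,\dots,H_{4M-1}$ is therefore bad with probability at most $0.28/0.99<1/3$. This uses $4M^2$ examples.

To evaluate $H_j(x)$, compute $H_1(x),\dots,H_j(x)$ in order, reusing the stored values at the training points. This takes $O(jM)$ calls to the test, so the reduction is efficient.

Finally, repeat the procedure $O(\log(2/\beta))$ times, keeping the sign of one random iterate from each run. With probability at least $1-\beta/2$, one of these hypotheses has accuracy $\delta+\varepsilon/2$. Selecting the best on $O(\varepsilon^{-2}\log(2/\beta))$ fresh examples loses at most another $\varepsilon/2$, except with probability $\beta/2$. ∎
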